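# Convergence of Linear and SMC Filters to the Multitarget Bayes Filter in Dense Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Association-free filters are compared with the exact multitarget Bayes filter for multi-Bernoulli births and Poisson clutter. Birth and survival probabilities are assumed to be bounded away from one. The scene is assumed to be dense: the intensity of clutter and one-point tracks is at least $n$ times the one-step detection density of any single target. We prove that the best linear estimate of a sum over the targets attains the Bayes mean-square error up to a relative loss $O(1/n)$. The rate is sharp, and the constant depends on neither the time, the size of the scene, nor the dimension. The posterior cardinality distribution of any region is also approximated in total variation. If the detection probability is bounded away from one, polynomial filters of degree $d$ have relative loss $O(n^{-d})$. Under one further condition on intensity ratios, an unbiased sequential Monte Carlo implementation satisfies a time-uniform error bound with respect to the Bayes filter. All errors are averaged over data generated by the model.

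## 1. Introduction

The multitarget Bayes filter is the optimal solution of the random finite set (RFS) filtering problem [1]. Its closed forms [2, 3] are sums over a rapidly growing number of data associations, so cheaper recursions are widely used. In 2007, Mahler introduced the multitarget multi-Bernoulli (MeMBer) filter [1]. In 2009, Vo et al. gave its cardinality-balanced version (CBMeMBer) together with sequential Monte Carlo (SMC) implementations [4].

Clark and Bell [5] proved convergence of the SMC probability hypothesis density (PHD) filter. Caron et al. [6] obtained time-uniform bounds for the Bernoulli and PHD filters under stability conditions. In 2012, Lian et al. [7] proved mean-square convergence of the SMC-MeMBer and SMC-CBMeMBer filters, and remarked that several of their constants decrease as the number of targets grows. When there is more than one target, these results measure the distance to an approximate recursion and leave the distance to the Bayes filter uncontrolled.

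The remark in [7] suggests a stronger question. Can a tractable filter approach the *Bayes* filter as targets become more numerous, although data association is then at its most ambiguous? The MeMBer and CBMeMBer filters need not do so: Section 5 gives a clutter-free example in which both have a bias proportional to the number of targets. This paper shows that a filter which is linear in the measurement counting measure does. If birth and survival probabilities are bounded away from one and the scene has density $n$ in the sense of Section 4, no treatment of data association can lower the mean-square error of this filter by more than a fraction $O(1/n)$. No mixing of the dynamics and no lower bound on the likelihood are needed, and clutter may be absent.

Linear estimation for point processes is classical [8], and the kernel-SME filter [9] uses it to avoid association. Liu et al. [10] proposed Gaussian inference for counts of many finite-state individuals and proved that the counts converge in distribution. Such convergence does not by itself control conditional means or conditional laws. Conditional limit theorems are available when finitely many sums are observed [11, 12]. Here the observation is an entire point process over an arbitrarily long time. To our knowledge, no bound on the loss of the linear filter has been given in this setting.

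The closest earlier method comes from the information-theoretic central limit theorem. Dembo et al. [13] applied the Hoeffding decomposition to functions of a sum. Johnson and Barron [14] and Johnson [15] obtained $O(1/n)$ rates for scalar variables from the fact that a nearly additive function of a sum is nearly linear. A related principle underlies linearity testing [16]. We borrow this strategy. The new ingredient is Lemma A.1, an inequality of this type for nonidentical random tracks, whose constant does not depend on the horizon or the scene.

## 2. Multitarget Bayes and Linear Filters

*Model*

The state and measurement spaces are standard Borel, and the latter carries a $\sigma$-finite measure $dz$. At each time $t\ge1$, finitely many Bernoulli birth components $(r_i,p_i)$ with $0<r_i<1$ are introduced. The initial targets are the births at time 1. A target in state $x$ survives to time $t$ with probability $p_{S,t}(x)$ and then moves by a Markov kernel $f_{t|t-1}$. It is detected with probability $p_{D,t}(x)$, and its measurement has density $g_t(z\mid x)$. Put $\psi_{t,z}(x)=p_{D,t}(x)g_t(z\mid x)$. Clutter is Poisson with integrable intensity $\kappa(t,z)$. The components and the clutter are mutually independent, and detections are independent given the paths.

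Fix the current time $k$. Unless the time is displayed, $z$ stands for a time-stamped measurement $(t,z)$ with $t\le k$, and integrals include the sum over $t$. Let $Z$ be the counting measure of all these measurements, and let $Z(a)=\sum_{z\in Z}a(z)$.

For component $i$, let $S_i$ be its measurements, and let $\ell_i$ be the number of scans up to $k$ at which it is present. Put $v_i(t,z)=\psi_{t,z}(x^{(i)}_t)$, with value zero when the target is absent. Let $s_i(z)$ be the density of the event $S_i=\{z\}$. Define

$$\lambda_i=E[v_i],\qquad \lambda=\kappa+\sum_i\lambda_i,\qquad s=\kappa+\sum_i s_i. \tag{2.1}$$

Thus $\lambda$ is the intensity of all measurements, and $s\le\lambda$ is the intensity of clutter and one-point tracks.

*Bayes Filter*

For a bounded measurable $\varphi$ and the target set $X_k$, let

$$Y=\sum_{x\in X_k}\varphi(x)=\sum_i y_i,\qquad Y^B=E[Y\mid Z], \tag{2.2}$$

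where $y_i$ is the contribution of component $i$. Then $Y^B$ is the integral of $\varphi$ against the exact posterior intensity.

*Linear and Polynomial Filters*

Let $\mathcal V_d$ be the closed span in $L^2$ of the products $Z(a_1)\cdots Z(a_j)$, with $0\le j\le d$ and bounded $a_1,\dots,a_j$. Let $Y^{(d)}$ be the orthogonal projection of $Y$ on $\mathcal V_d$. We call $Y^{(1)}$ the *linear filter* and write

$$e=Y-Y^{(1)},\qquad \sigma^2=E[e^2]=\inf_a\operatorname{Var}\big(Y-Z(a)\big)\le\|\varphi\|^2E|X_k|. \tag{2.3}$$

If $p_{D,t}\le1-q$ with $q\ge0$, then

$$q\langle\lambda,a^2\rangle\le\operatorname{Var}Z(a)\le\langle\kappa,a^2\rangle+\sum_iE\big[\ell_i\langle v_i,a^2\rangle\big]. \tag{2.4}$$

For the lower bound, condition on the paths and use $(\int\psi a)^2\le p_D\int\psi a^2$. The upper bound follows from $S_i(a)^2\le\ell_iS_i(a^2)$. Hence $Z(a)\in\mathcal V_1$ for all $a\in L^2(\lambda)$. When $q>0$, there is $a^*\in L^2(\lambda)$ with $Y^{(1)}=EY+\langle Z-\lambda,a^*\rangle$.

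## 3. SMC-Linear Filter

The implementation uses two independent particle sets, each with $L\ge2$ particles per birth component. The first set $\{x_j\}$ carries base weights $\omega_j$, a vector $\mathbf w$ of weight corrections, and a matrix $\mathbf P$. The second set $\{\tilde x_j\}$ carries base weights $\tilde\omega_j$ only. A known function $0\le h\le\lambda$, for example $h=\kappa$, serves as a floor for the estimated intensity. We use the convention $0/0=0$.

*SMC Prediction*

At time $t$, every particle independently dies or moves according to $p_{S,t}$ and $f_{t|t-1}$. The entries of $\mathbf w$ and $\mathbf P$ that belong to dead particles are deleted. For each new component $i$, both sets receive $L$ independent samples from $p_i$ with base weight $r_i/L$. The vector $\mathbf w$ is extended by zeros, and $\mathbf P$ by the positive definite diagonal block

$$\frac{r_i}{L}\mathbf I-\frac{r_i^2}{L(L-1)}\big(\mathbf 1\mathbf 1^T-\mathbf I\big). \tag{3.1}$$

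*SMC Update*

Put $\hat\lambda(t,z)=\kappa(t,z)+\sum_j\omega_j\psi_{t,z}(x_j)$, and define $\tilde\lambda$ in the same way from the second set. Let $\bar\lambda=\max(\hat\lambda,h)$ and $\boldsymbol\Omega=\operatorname{diag}(\omega_j)$. With $Z_t$ the measurements of scan $t$, compute

$$\mathbf G_{jl}=\int\frac{\psi_{t,z}(x_j)\psi_{t,z}(x_l)}{\bar\lambda(t,z)}\,dz,\qquad 
\mathbf u_j=\sum_{z\in Z_t}\frac{\psi_{t,z}(x_j)}{\bar\lambda(t,z)}-\int\frac{\psi_{t,z}(x_j)\tilde\lambda(t,z)}{\bar\lambda(t,z)}\,dz, \tag{3.2}$$

$$\mathbf K=\mathbf P\big[\mathbf I+\mathbf G(\mathbf P-\boldsymbol\Omega)\big]^{-1},\qquad \mathbf w\leftarrow\mathbf w+\mathbf K(\mathbf u-\mathbf G\mathbf w),\qquad \mathbf P\leftarrow\mathbf P-\mathbf K\mathbf G\mathbf P. \tag{3.3}$$

*Estimate*

At time $k$, the output is

$$Y^{\rm SMC}=\sum_j\tilde\omega_j\varphi(\tilde x_j)+\sum_j\mathbf w_j\varphi(x_j). \tag{3.4}$$

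There is no resampling, and the corrections may be negative. With $J$ live particles in total, a scan costs $O(J^3+J|Z_t|)$ operations plus the integrals in (3.2), which are taken to be exact.

## 4. Convergence to the Multitarget Bayes Filter

Each result uses some of the following assumptions.

1. There are constants $1<\beta\le\tau$ such that $r_i\le1-1/\beta$ and $p_{S,t}\le1-1/\tau$.

2. There is $n\ge1$ such that, for all $z$ and $x$,
$$r_i\langle p_i,\psi_{t,z}\rangle\le\frac{s(t,z)}n,\qquad p_{S,t}(x)\int\psi_{t,z}(x')f_{t|t-1}(dx'\mid x)\le\frac{s(t,z)}n. \tag{4.1}$$
The first inequality concerns each component $i$ introduced at a time $t\le k$, and the second concerns $2\le t\le k$.

3. There is $q>0$ such that $p_{D,t}\le1-q$.

4. For all arguments, $\psi_{t,z}(x)\le h(t,z)/n$. Moreover, $\kappa+\sum_iE[\ell_i^2v_i]\le\Lambda h$ for some $\Lambda\ge1$.

The number $\tau$ bounds the mean lifetime. The number $n$ is roughly the expected count of clutter points and one-point tracks in a validation gate. Assumption 2 can be checked for all $k$ at once, because

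$$s(t,z)\ge\kappa(t,z)+\tau^{-1}\sum_{i\text{ introduced at }t}r_i\langle p_i,\psi_{t,z}\rangle.$$

If a scene satisfies (4.1) with some $n_0>0$, a superposition of $n$ independent copies satisfies it with $nn_0$. Throughout, put

$$\varepsilon=\frac{8(1+\beta)\tau^2}{n}. \tag{4.2}$$

**Proposition 4.1.** *Under Assumptions 1 and 2, for every $k$ and every bounded $\varphi$,*

$$E\big[(Y^{(1)}-Y^B)^2\big]\le\varepsilon\sigma^2. \tag{4.3}$$

*Consequently, $(1-\varepsilon)\sigma^2\le E[(Y-Y^B)^2]\le\sigma^2$.*

**Proposition 4.2.** *Under Assumptions 1–3, for every $d\ge1$ there is a constant $C$, depending only on $d$, $\tau$, and $q$, such that*

$$E\big[(Y^{(d)}-Y^B)^2\big]\le Cn^{-d}\sigma^2. \tag{4.4}$$

**Proposition 4.3.** *Suppose that Assumptions 1 and 2 hold. Let $Y=|X_k\cap A|$ for a measurable region $A$, let $N=EY$, and suppose that $\sigma>0$. Put $c=\lceil Y^{(1)}+\sigma^2\rceil$ and $\mu=c-Y^{(1)}$. Let $\nu_Z$ be the law of $c$ minus a Poisson variable of mean $\mu$. Then*

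$$E\Big[d_{\rm TV}\big(P(Y\in\cdot\mid Z),\nu_Z\big)\Big]\le\frac{3\big(1+\sqrt{\varepsilon N}\big)}{\sigma}. \tag{4.5}$$

**Proposition 4.4.** *Suppose that Assumptions 1–4 hold, and let $D=\sum_iE[\ell_iy_i^2]$. For every $L\ge2$, the recursion of Section 3 is well defined, $E[Y^{\rm SMC}]=EY$, and*

$$E\big[(Y^{\rm SMC}-Y^B)^2\big]\le\Big(\varepsilon+\frac1L\Big)\sigma^2+\frac{60\,\tau\Lambda^2}{q^3}\,\frac{D}{nL}. \tag{4.6}$$

**Proposition 4.5.** *Consider a scene whose birth, motion, sensor, and clutter models do not depend on time and satisfy Assumptions 1 and 3. For a superposition of $n$ independent copies and a fixed bounded $\varphi$,*

$$\lim_{n\to\infty}\ \sup_{k\ge1}\ \frac1nE\big[(Y^{(1)}-Y^B)^2\big]=0. \tag{4.7}$$

The proofs are given in Appendices A.1–A.5.

None of the constants in (4.3)–(4.6) depends on $k$. If at most $B$ births are expected per scan, then $\sigma^2\le D\le B\tau^2\|\varphi\|^2$, so the mean-square errors do not accumulate.

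For $n$ copies of a fixed scene that satisfies the relevant assumptions uniformly in time, with bounded $B$, the results have the following meaning.

1. The Bayes mean-square error is of order $n$ whenever $\sigma>0$, while the mean-square distance from the linear filter to the Bayes filter stays bounded.

2. For the quadratic filter, this distance is $O(1/n)$. It therefore tends to zero, without any normalization, as targets are added.

3. Conditioning on $S_i$ for the components introduced at time $k$ shows that $\sigma^2$ is at least $q/\beta$ times the expected number of births in $A$ at that time. If this number is of order $n$ at every scan, then (4.5) is $O(n^{-1/2})$ uniformly in time.

4. The SMC error is $O(1/n+1/L)D$. The number of particles per component needed for a given accuracy relative to $D$ grows neither with time nor with the number of targets.

Proposition 4.5 does not use Assumption 2. It covers, for example, clutter-free linear Gaussian models on an unbounded space, but it gives no rate.

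## 5. Examples

*Cardinality Bias and Sharpness in $n$*

Take $k=1$, $\varphi=1$, no clutter, $p_D=p\in(0,1)$, and measurements uniform on $[0,1]$. Use $n$ copies of two components with $r_1\ne r_2$. Assumptions 1–3 hold. For $i=1,2$, put

$$w_i=r_ip,\qquad c_i=\frac1{1-w_i},\qquad b_i=\frac{1-r_i}{1-w_i}.$$

By (2.7), (2.9), and (2.13) of [7], the legacy tracks have existence probabilities $r_i-w_ib_i$. Each measurement contributes $1$ in the MeMBer filter and $\sum_iw_ic_ib_i/\sum_iw_ic_i$ in the CBMeMBer filter. These values do not depend on the particles. Since $E|Z|=n(w_1+w_2)$, the two cardinality biases are, respectively,

$$n\sum_{i=1}^2w_i(1-b_i)>0,\qquad n\,\frac{w_1w_2(c_1-c_2)(b_1-b_2)}{w_1c_1+w_2c_2}<0. \tag{5.1}$$

Both filters are therefore at mean-square distance at least of order $n^2$ from the Bayes filter, for any number of particles. The linear filter is at distance $O(1)$.

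The last order is exact. Put $V_i=w_i(1-w_i)$. The optimal $a^*$ is the constant $\sum_ib_iV_i/\sum_iV_i$. For $T=(|Z|-E|Z|)^2$, independence gives

$$E[eT]=n\sum_{i=1}^2(b_i-a^*)V_i(1-2w_i)=-2n\,\frac{V_1V_2(b_1-b_2)(w_1-w_2)}{V_1+V_2}\ne0.$$

Since $E[T^2]=O(n^2)$, the quantity $E[(Y^{(1)}-Y^B)^2]\ge E[eT]^2/E[T^2]$ is bounded away from zero. As $\sigma^2$ is proportional to $n$, the rate $1/n$ in (4.3) cannot be improved.

*Dependence on the Lifetime*

Let $A$ be a large integer, and put $\tau=k=A^2n$. Take one component, introduced at time 1 with $r=A^{-4}$. Let $p_S=1-1/\tau$, $p_D=1$, and $\varphi=1$. Measurements are uniform on $[0,1]$, and $\kappa=n$. Assumptions 1 and 2 hold with $\beta=2$.

We have $\operatorname{Cov}(Y,Z(a))^2\le r^2k\int a^2$ and $\operatorname{Var}Z(a)\ge n\int a^2$. Also $r/3\le P(Y=1)\le r$. Hence $\sigma^2\ge\operatorname{Var}Y-r/A^2\ge r/4$ for large $A$.

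Now declare the target present when the last $An$ scans contain at least $An^2+An/2$ points. An error requires either a death inside this window or a deviation of at least $An/2$ in the clutter count. By the Poisson tail bound, its probability is at most $r/A+2\exp(-A/12)$. Therefore

$$\frac{E[(Y-Y^B)^2]}{\sigma^2}\le\frac4A+8A^4\exp(-A/12),$$

which is small for large $A$, uniformly in $n$. The factor $\tau^2$ in (4.2) thus cannot be replaced by a function that is $o(\tau)$.

## 6. Conclusions and Future Work

In dense scenes with birth and survival probabilities bounded away from one, a linear filter estimates sums over targets nearly as well as the Bayes filter, at all times. It also approximates the posterior cardinality distribution with the error (4.5). Under Assumptions 3 and 4, it has an unbiased particle implementation with a time-uniform bound.

These results concern intensities and counts. They make no statement about individual tracks or misspecified models. The bound (4.3) is informative only when $n>8(1+\beta)\tau^2$. The best exponent of $\tau$ lies between 1 and 2 and is not determined here. Recursive implementations for $d\ge2$ also remain to be found.

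## Appendix

### A.

We use the Hoeffding decomposition [17, 18]. A square-integrable function $G$ of independent variables is an orthogonal sum

$$G=G_0+\sum_iG_i+\sum_{i<j}G_{ij}+\cdots.$$

Each term depends only on the indicated variables and has mean zero in each of them. Conditioning on a set of variables keeps exactly the terms whose indices lie in that set.

*Components as Random Lists*

List $S_i$ in time order as $z_1,z_2,\dots$, and let $S_i^m$ be its first $m$ points. Call $i$ *inactive* if it is absent at time $k$. Under Assumptions 1 and 2, the following statements hold for every nonnegative $F$:

$$P(|S_i|=m\mid S_i^m)\ge1/\tau\quad\text{on }\{|S_i|\ge m\},\ m\ge1, \tag{A.1}$$

$$s_i\le\lambda_i\le s/n,\qquad P(S_i=\emptyset,\ i\text{ inactive})\ge1/\beta, \tag{A.2}$$

$$E\sum_{m=1}^{|S_i|}F(S_i^{m-1},z_m)\le\frac\tau n\,E\Big[\int F(S_i,z)s(z)\,dz;\ i\text{ inactive}\Big]. \tag{A.3}$$

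For (A.1), after a detection either the horizon has been reached or the target dies at the next step with probability at least $1/\tau$. Statement (A.2) follows from (4.1), by conditioning on the previous state, and from $1-r_i\ge1/\beta$.

For (A.3), let $m\ge2$ and condition on the history up to the $(m-1)$th detection. A further point is possible only if this detection precedes time $k$. Its conditional density is then at most $s/n$ by (4.1). With conditional probability at least $1/\tau$, the target instead dies at the next step, so that $S_i=S_i^{m-1}$ and $i$ is inactive. Thus the $m$th term on the left is bounded by the right side restricted to $|S_i|=m-1$. For $m=1$, the same bound follows from (A.2). Summing over $m$ gives (A.3).

The clutter can be treated in the same way. Split it into $M$ independent Poisson processes of intensity $\kappa/M$ and mean size $\eta=\int\kappa/M$. List each in random order, and regard it as an inactive component with $y_i=0$. After any number of points, such a list continues with probability at most $\eta$, and the next point has density at most $\kappa/M$. Its singleton density is $\exp(-\eta)\kappa/M$. For large $M$, statements (A.1)–(A.3) therefore hold for all components, with $s$ replaced by the sum of all singleton densities and $n$ replaced by $n\exp(-\eta)$.

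This splitting does not change the law of $(Y,Z)$, and we let $M\to\infty$ in the final bounds. In the rest of this preamble and in Appendices A.1–A.3, we may thus assume that

$$Z=\sum_iS_i,\qquad s=\sum_is_i,\qquad\lambda=\sum_i\lambda_i.$$

Two consequences of (A.1) will be used. First,

$$E\sum_{m=1}^{|S_i|}F(S_i^m)\le\tau E[F(S_i)]. \tag{A.4}$$

Second, let $\Delta_m$ be a function of $S_i^m$, set to zero when $|S_i|<m$, and put $\theta=(1-1/\tau)^{1/2}$. For $m\le m'$, we have $E[\Delta_m^2;\,|S_i|\ge m']\le\theta^{2(m'-m)}E[\Delta_m^2]$. Hence $E|\Delta_m\Delta_{m'}|\le\theta^{m'-m}\|\Delta_m\|_2\|\Delta_{m'}\|_2$. Since $(1+\theta)/(1-\theta)\le4\tau$, summation gives

$$E\Big[\Big(\sum_m\Delta_m\Big)^2\Big]\le4\tau\sum_mE[\Delta_m^2]. \tag{A.5}$$

*A Linearity Test for Tracks*

The next lemma uses the fact that $Z$ is unchanged when the last point of one track is handed to an empty component.

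**Lemma A.1.** *Let $u_i$ and $u_{ij}$ be bounded measurable functions of finite counting measures, and put*

$$R_{ij}(S,S')=u_{ij}(S+S')-u_i(S)-u_j(S').$$

*Let primes denote an independent copy of all components, and put*

$$\mathcal B=\sum_{i,j}E\big[R_{ij}(S_i,S_j')^2;\ i\text{ or }j'\text{ inactive}\big],$$

*where the sum is over all ordered pairs, including $i=j$. Then there is a bounded function $a$ such that*

$$\sum_i\operatorname{Var}\big(u_i(S_i)-S_i(a)\big)\le\frac\varepsilon2\,\mathcal B. \tag{A.6}$$

*Proof.* Put $\alpha_j=s_j/s$ and

$$a(z)=\sum_j\alpha_j(z)\big[u_j(\{z\})-u_j(\emptyset)\big].$$

By (A.2), almost surely no point falls where $s=0$, so the $\alpha_j$ sum to one at every observed point. Define

$$\Delta_m=u_i(S_i^m)-u_i(S_i^{m-1})-a(z_m).$$

Then $\sum_m\Delta_m=u_i(S_i)-S_i(a)-u_i(\emptyset)$. The terms $u_{ij}$ cancel in the identity

$$\Delta_m=\sum_j\alpha_j(z_m)\big[R_{ij}(S_i^{m-1},\{z_m\})-R_{ij}(S_i^m,\emptyset)\big]. \tag{A.7}$$

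By (A.3) and $\alpha_js=s_j$,

$$E\sum_{m,j}\alpha_j(z_m)R_{ij}(S_i^{m-1},\{z_m\})^2\le\frac\tau n\sum_jE\big[R_{ij}(S_i,S_j')^2;\ i\text{ inactive},\ |S_j'|=1\big].$$

By $\alpha_j\le1/n$, (A.4), and (A.2),

$$E\sum_{m,j}\alpha_j(z_m)R_{ij}(S_i^m,\emptyset)^2\le\frac{\beta\tau}n\sum_jE\big[R_{ij}(S_i,S_j')^2;\ j'\text{ inactive},\ S_j'=\emptyset\big].$$

The events on the two right sides are disjoint. Apply Jensen's inequality and $(x-y)^2\le(1+\beta)(x^2+y^2/\beta)$ to (A.7). Then use (A.5) and sum over $i$. The resulting bound is $4(1+\beta)\tau^2\mathcal B/n$, which is (A.6). ∎

The residual $e$ is an $L^2$ limit of centered variables $Y-Z(a)$. Hence $e=\sum_ie_i$, where $e_i$ is a centered function of $(S_i,y_i)$, and $\sum_iE[e_i^2]=\sigma^2$. Moreover, $\sum_iE[e_iS_i(a)]=E[eZ(a)]=0$. Lemma A.1 and the Cauchy–Schwarz inequality give

$$\Big|\sum_iE[e_iu_i(S_i)]\Big|\le\sigma\sqrt{\varepsilon\mathcal B/2}. \tag{A.8}$$

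### A.1. Proof of Proposition 4.1

Let $g$ be bounded and measurable, and put $G=g(Z)$. For a deterministic configuration $S$, define

$$u_i(S)=E[g(Z-S_i+S)]-EG,\qquad u_{ij}(S)=E[g(Z-S_i-S_j+S)]-EG\quad(i\ne j), \tag{A.9}$$

and $u_{ii}=0$. Then $u_i(S_i)=G_i$, and $R_{ij}(S_i,S_j)=G_{ij}$ for $i\ne j$. Also $E[R_{ii}(S_i,S_i')^2]=2E[G_i^2]$. By orthogonality,

$$\mathcal B\le2\sum_{i<j}E[G_{ij}^2]+2\sum_iE[G_i^2]\le2\operatorname{Var}G.$$

Since $E[eG]=\sum_iE[e_iu_i(S_i)]$, inequality (A.8) gives $|E[eG]|\le\sqrt\varepsilon\,\sigma\|G\|_2$. Bounded functions of $Z$ are dense among its square-integrable functions, so $\|E[e\mid Z]\|_2\le\sqrt\varepsilon\,\sigma$. As $E[e\mid Z]=Y^B-Y^{(1)}$, this is (4.3). The second assertion follows from

$$\sigma^2=E[(Y-Y^B)^2]+E[(Y^B-Y^{(1)})^2].\qquad∎$$

### A.2. Proof of Proposition 4.2

Here $C$ denotes constants that depend only on $d$, $\tau$, and $q$.

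Let $H$ be the direct sum over $i$ of the spaces of centered square-integrable functions of $S_i$. For $F\in H^{\otimes j}$, let $I_j(F)$ be the sum of $F_{i_1\dots i_j}(S_{i_1},\dots,S_{i_j})$ over distinct indices. Then $\|I_j(F)\|_2\le\sqrt{j!}\,\|F\|$.

For $G=g(Z)$, let $G^{[j]}\in H^{\otimes j}$ be the symmetric tensor of its Hoeffding terms of order $j$, with zeros at repeated indices. The part of $G$ of order $j$ is $\mathcal P_jG=I_j(G^{[j]})/j!$, and $\|G^{[j]}\|^2=j!\,\|\mathcal P_jG\|_2^2$. Write $\mathcal P_{\le j}=\mathcal P_0+\dots+\mathcal P_j$.

Define $W_1:L^2(\lambda)\to H$ by $(W_1a)_i=S_i(a)-ES_i(a)$. By (2.4), $\|W_1a\|^2\ge q\|a\|^2$, so its range is closed. Let $\Pi$ be the orthogonal projection on this range.

*Step 1: Hoeffding terms are nearly multilinear.* Let $g$ be bounded. Fix a set $I$ of $j-1$ indices and values of their lists. For each index in $I$, apply to $g(Z)$ the operation of evaluating at the fixed value and subtracting the expectation over that list. The result is a bounded function of $\sum_{i\notin I}S_i$. Its first- and second-order Hoeffding terms are the corresponding sections of $G^{[j]}$ and $G^{[j+1]}$.

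For this function, define $u_i$ and $u_{il}$ as in (A.9) when the indices are distinct and outside $I$. Set all other $u_i$ and $u_{il}$ to zero. The diagonal pairs and the pairs that meet $I$ contribute at most $2j\sum_iE[u_i(S_i)^2]$ to $\mathcal B$. Apply Lemma A.1, average over the fixed values, and sum over the ordered choices of $I$. This bounds the effect of $1-\Pi$ on one tensor factor. By symmetry, and since projections on different factors commute,

$$\big\|G^{[j]}-\Pi^{\otimes j}G^{[j]}\big\|^2\le\frac{j\varepsilon}2\Big(\|G^{[j+1]}\|^2+2j\|G^{[j]}\|^2\Big). \tag{A.10}$$

By continuity, this holds for every square-integrable $g(Z)$.

*Step 2: Multilinear terms are nearly polynomials in $Z$.* For $F\in L^2(\lambda^{\otimes l})$, put

$$T_{i,l}F=\sum_{m_1<\dots<m_l\le|S_i|}F(z_{m_1},\dots,z_{m_l}).$$

By (A.5), $E[(T_{i,1}F)^2]\le4\tau\langle\lambda_i,F^2\rangle$. For $l\ge2$, group the sum by $m_l$ and use (A.5) and (A.3). This gives

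$$E[(T_{i,l}F)^2]\le\frac{4\tau^2}n\int E\big[(T_{i,l-1}F(\cdot,z))^2\big]s(z)\,dz.$$

By induction and $s\le\lambda$,

$$E[(T_{i,l}F)^2]\le Cn^{1-l}\big\langle\lambda_i\otimes\lambda^{\otimes(l-1)},F^2\big\rangle. \tag{A.11}$$

Since $\lambda_i\le\lambda/n$, the functional $ET_{i,l}$ has norm at most $Cn^{-l/2}$.

For bounded $a$, expand the following formal power series in $\zeta$:

$$\frac{\prod_{z\in S_i}(1+\zeta a(z))}{E\prod_{z\in S_i}(1+\zeta a(z))}=1+\sum_{l\ge1}\zeta^l\,(W_la^{\otimes l})_i.$$

Expanding the reciprocal of the denominator defines the $i$th coordinate of the operator $W_l$ as a fixed integer combination of the operators

$$(T_{i,l_0}-ET_{i,l_0})\otimes ET_{i,l_1}\otimes\dots\otimes ET_{i,l_r},\qquad l_0+\dots+l_r=l,$$

where $r\ge0$ and all parts are positive. By (A.11) and $\sum_i\lambda_i=\lambda$, the operator $W_l:L^2(\lambda^{\otimes l})\to H$ has norm at most $Cn^{(1-l)/2}$.

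Multiply these series over $i$. The coefficient of $\zeta^j$ is $Q_j(a^{\otimes j})$, where

$$Q_j(F)=\sum_{p=1}^j\frac1{p!}\sum_{\substack{l_1+\dots+l_p=j\\ l_1,\dots,l_p\ge1}}I_p\big((W_{l_1}\otimes\dots\otimes W_{l_p})F\big).$$

The product of the series is also $\prod_{z\in Z}(1+\zeta a(z))$ divided by a deterministic series. Newton's identities therefore show that $Q_j(a^{\otimes j})\in\mathcal V_j$. By polarization and density, $Q_j(F)\in\mathcal V_j$ for every symmetric $F$. Bounding the terms with $p<j$ gives

$$\big\|Q_j(F)-I_j(W_1^{\otimes j}F)/j!\big\|_2\le Cn^{-1/2}\|F\|. \tag{A.12}$$

*Step 3: Iteration.* Write $\Pi^{\otimes j}G^{[j]}=W_1^{\otimes j}F$, where $F$ is symmetric and $\|F\|\le q^{-j/2}\|G^{[j]}\|$. Combine (A.10) and (A.12), and sum over the orders up to $j$. For $1\le j\le d$,

$$\operatorname{dist}(\mathcal P_{\le j}G,\mathcal V_j)\le Cn^{-1/2}\|\mathcal P_{\le j+1}G\|_2. \tag{A.13}$$

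Take $G=Y^B-Y^{(d)}$, which is orthogonal to $\mathcal V_d$. The space $\mathcal V_j$ lies in the range of $\mathcal P_{\le j}$, so $\mathcal P_{\le j}G$ is orthogonal to $\mathcal V_j$. The left side of (A.13) is thus $\|\mathcal P_{\le j}G\|_2$. Iterating over $j=1,\dots,d$ gives $\|\mathcal P_1G\|_2\le Cn^{-d/2}\|G\|_2$. Finally,

$$\|G\|_2^2=E[eG]=E[e\,\mathcal P_1G]\le Cn^{-d/2}\sigma\|G\|_2,$$

which proves (4.4). ∎

### A.3. Proof of Proposition 4.3

We may assume that $\sigma\ge1$. Note that $\sigma^2\le N$ and $\sigma^2\le\mu<\sigma^2+1$.

We use the Stein–Chen equation [19, Lemma 1.1.1]. For every set $B$ of nonnegative integers, there is a function $f$ with $f(0)=0$ and

$$\mu f(j+1)-jf(j)=1_B(j)-\operatorname{Po}_\mu(B),\qquad j\ge0,$$

such that $|f|\le\mu^{-1/2}$ and $|f(j+1)-f(j)|\le\mu^{-1}$. Extend $f$ by zero to the negative integers.

Put $U=c-Y=\mu-e$. Choose $B=\{j\ge0:\operatorname{Po}_\mu(j)>P(U=j\mid Z)\}$, so that $f$ depends measurably on $Z$. Define

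$$g(y,Z)=f(c-y),\qquad G=g(Y,Z),\qquad K=g(Y,Z)-g(Y-1,Z).$$

Then $|G|\le\sigma^{-1}$, $|K|\le\sigma^{-2}$, and

$$eG-\mu K=\mu f(U+1)-Uf(U)=1_B(U)-\operatorname{Po}_\mu(B)1_{\{U\ge0\}}.$$

The total variation distance equals $\operatorname{Po}_\mu(B)-P(U\in B\mid Z)$. Chebyshev's inequality gives $P(U<0)\le\sigma^{-2}$. Therefore

$$E[d_{\rm TV}]\le\big|E[eG-\mu K]\big|+\sigma^{-2}. \tag{A.14}$$

Define $u_{ii}=0$ and, for $i\ne j$,

$$u_i(S)=E[g(Y-y_i,Z-S_i+S)]-EG,$$

$$u_{ij}(S)=E[g(Y-y_i-y_j,Z-S_i-S_j+S)]-EG.$$

Since $y_i\in\{0,1\}$, we have $G=g(Y-y_i,Z)+y_iK$. With $V=\sum_ie_iy_i$, it follows that

$$E[eG-\mu K]=\sum_iE[e_iu_i(S_i)]+E[(V-\mu)K]. \tag{A.15}$$

Here $EV=E[eY]=\sigma^2$ and $\operatorname{Var}V\le\sigma^2$. The last term of (A.15) is thus at most $(\sigma+1)/\sigma^2$ in absolute value.

To bound $\mathcal B$, take the Hoeffding decompositions of $G$ and $K$ in the variables $(S_i,y_i)$. We have $u_i(S_i)=G_i-y_i(K_0+K_i)$. If $i\ne j$ and one of the two components is inactive, then $y_i+y_j\le1$ and

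$$u_{ij}(S_i+S_j)=G_i+G_j+G_{ij}-(y_i+y_j)(K_0+K_i+K_j+K_{ij}).$$

On that event,

$$R_{ij}=G_{ij}-y_i(K_j+K_{ij})-y_j(K_i+K_{ij}).$$

On the diagonal,

$$R_{ii}=-(G_i+G_i')+y_i(K_0+K_i)+y_i'(K_0+K_i').$$

Given $(S_i,y_i)$, the variable $K$ has mean $K_0+K_i$ and first-order terms $K_j+K_{ij}$. Hence

$$\sum_iE\Big[y_i\Big((K_0+K_i)^2+\sum_{j\ne i}(K_j+K_{ij})^2\Big)\Big]\le\sum_iE[y_iK^2]\le\frac N{\sigma^4}.$$

Minkowski's inequality now gives

$$\sqrt{\mathcal B}\le\sqrt{2\operatorname{Var}G}+\frac{2\sqrt N}{\sigma^2}\le(\sqrt2+2)\frac{\sqrt N}{\sigma^2}.$$

By (A.8), (A.14), and (A.15),

$$E[d_{\rm TV}]\le(1+\sqrt2)\frac{\sqrt{\varepsilon N}}\sigma+\frac1\sigma+\frac2{\sigma^2},$$

which implies (4.5). ∎

### A.4. Proof of Proposition 4.4

In this proof, $i$ ranges over the birth components only. Write $\|a\|_h^2=\int a^2h$ and $\|\rho\|_*^2=\int\rho^2/h$.

*Step 1: The recursion solves a linear equation.* Index all particles of the first set that have been drawn up to time $k$. Let $\mathbf P_0$ be the block diagonal matrix with blocks (3.1). Let $\boldsymbol\varphi$ be the vector of values of $\varphi$ at time $k$, with zeros for dead particles. Let $\mathbf G_t$ and $\mathbf u_t$ be the quantities (3.2), extended by zeros for absent particles.

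The matrix $\mathbf G_t\boldsymbol\Omega$ is nonnegative and has row sums at most $1-q$. Thus $\mathbf J_t=(\mathbf I-\mathbf G_t\boldsymbol\Omega)^{-1}\mathbf G_t$ exists, and its Neumann series shows that it is symmetric and positive semidefinite. For positive definite $\mathbf P$,

$$\mathbf I+\mathbf G_t(\mathbf P-\boldsymbol\Omega)=(\mathbf I-\mathbf G_t\boldsymbol\Omega)(\mathbf P^{-1}+\mathbf J_t)\mathbf P.$$

So (3.3) is well defined. It adds $\mathbf J_t$ to $\mathbf P^{-1}$ and adds $(\mathbf I-\mathbf G_t\boldsymbol\Omega)^{-1}\mathbf u_t$ to $\mathbf P^{-1}\mathbf w$. In (3.3), the updated entries of live particles depend only on entries of live particles, and the blocks of future births are unchanged. Deleting and appending as in Section 3 therefore does not affect the output.

Define $(\Psi_ta)_j=\int\psi_{t,z}(x_{j,t})a(t,z)\,dz$, with value zero for absent particles, and put $\Psi=\sum_t\Psi_t$. Adjoints are taken with respect to $dz$. Put

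$$\mathbf c=\Big(\mathbf P_0^{-1}+\sum_t\mathbf J_t\Big)^{-1}\boldsymbol\varphi,\qquad \hat a=\frac1{\bar\lambda}\sum_t\Psi_t^*(\mathbf I-\boldsymbol\Omega\mathbf G_t)^{-1}\mathbf c.$$

The function $\hat a$ is bounded and depends only on the first particle set. The preceding paragraph shows that

$$\sum_j\mathbf w_j\varphi(x_j)=\langle Z-\tilde\lambda,\hat a\rangle. \tag{A.16}$$

Let

$$\hat\Sigma a=\bar\lambda a-\sum_t\Psi_t^*\boldsymbol\Omega\Psi_ta+\Psi^*\mathbf P_0\Psi a.$$

Since $\Psi_t\hat a=\mathbf J_t\mathbf c$, substitution gives $\hat\Sigma\hat a=\Psi^*\mathbf P_0\boldsymbol\varphi$. By the Cauchy–Schwarz inequality and Assumption 3,

$$\int a\,\hat\Sigma a\ge\big\langle\bar\lambda-(1-q)\hat\lambda,a^2\big\rangle\ge q\|a\|_h^2.$$

With $\rho=\Psi^*\mathbf P_0\boldsymbol\varphi-\hat\Sigma a^*$, we obtain

$$\|\hat a-a^*\|_h\le\|\rho\|_*/q. \tag{A.17}$$

*Step 2: The residual $\rho$ is small.* Put $F_i=y_i-S_i(a^*)$. For a path $\xi$ of a born target, define

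$$\bar F(\xi)=E[F_i\mid\xi],\qquad b_\xi(z)=v_\xi(z)\,E[F_i\mid\xi,\ z\in S_i],$$

where $v_\xi$ is the value of $v_i$ on this path. Let $\xi_{i1},\dots,\xi_{iL}$ be the sampled paths of component $i$. From (3.1),

$$\rho=-\kappa a^*+\sum_i\frac{r_i}L\sum_lb_{\xi_{il}}-\sum_i\frac{r_i^2}{L(L-1)}\sum_{l\ne l'}\bar F(\xi_{il})v_{\xi_{il'}}-(\bar\lambda-\hat\lambda)a^*. \tag{A.18}$$

The sum of the first three terms has mean zero. Indeed, its mean integrated against a bounded function $a$ is $\operatorname{Cov}(Y-Z(a^*),Z(a))=0$.

Put $Q=\sum_iE[\ell_iF_i^2]$. By independence, $v_\xi\le h/n$, and Jensen's inequality, the centered second term of (A.18) has mean-square $\|\cdot\|_*$ norm at most

$$\frac1{nL}\sum_iE\big[|S_i|F_i^2\big]\le\frac Q{nL}.$$

The variance of a U-statistic of order two is at most $2/L$ times the second moment of its symmetrized kernel [17]. Also $\|v_i\|_*^2\le\ell_i/n$, and the mean of $\ell_i$ given birth is at most $\tau$. The centered third term therefore has mean-square norm at most $2\tau Q/(nL)$.

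Finally, $0\le\bar\lambda-\hat\lambda\le|\lambda-\hat\lambda|$ and $\operatorname{Var}\hat\lambda\le h\lambda/(nL)$. The last term has mean-square norm at most $\langle\lambda,(a^*)^2\rangle/(nL)$.

By (2.4), $q\langle\lambda,(a^*)^2\rangle\le\operatorname{Var}Z(a^*)\le\operatorname{Var}Y\le D$. By Assumption 4,

$$Q\le2D+2\sum_iE\big[\ell_i^2\langle v_i,(a^*)^2\rangle\big]\le4\Lambda D/q.$$

Combining the three bounds gives $E\|\rho\|_*^2\le39\tau\Lambda D/(qnL)$. Let $\delta$ be the variance of $Z(\hat a-a^*)$ given the first particle set. By (2.4), Assumption 4, and (A.17),

$$E\delta\le\Lambda\,E\|\hat a-a^*\|_h^2\le\frac{39\,\tau\Lambda^2D}{q^3nL}. \tag{A.19}$$

*Step 3: The total error.* Let $\tilde y$ be the first sum in (3.4). By (A.16),

$$Y^{\rm SMC}-Y^{(1)}=\langle Z-\lambda,\hat a-a^*\rangle+\big[\tilde y-EY-\langle\tilde\lambda-\lambda,\hat a\rangle\big].$$

Given the first particle set, the two terms are independent and centered. This proves unbiasedness. The first has conditional variance $\delta$. The second is an ordinary Monte Carlo error, with conditional variance at most

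$$\frac1L\sum_i\operatorname{Var}\big(y_i-S_i(\hat a)\big)\le\frac1L\operatorname{Var}\big(Y-Z(\hat a)\big)=\frac{\sigma^2+\delta}L.$$

Given both particle sets, $Y^{\rm SMC}-Y^{(1)}$ lies in $\mathcal V_1$ and is therefore orthogonal to $Y^{(1)}-Y^B$. Together with (4.3), (A.19), and $1+1/L\le3/2$, this proves (4.6). ∎

### A.5. Proof of Proposition 4.5

*Fixed Horizon*

Let $S$ be the whole measurement configuration of one copy, $\pi$ its law, and $\lambda$ its intensity. Let $e$ now denote the linear residual of one copy. The optimal $a^*$ does not depend on $n$, so the residual $e^{(n)}$ of the superposition is a sum of $n$ independent copies of $e$.

Choose bounded centered functions $g_n(Z)$ with $\|g_n(Z)\|_2\le1$ and $E[e^{(n)}g_n(Z)]\ge\frac12\|E[e^{(n)}\mid Z]\|_2$. Let $u_n$ and $R_n$ be $\sqrt n$ times the first- and second-order Hoeffding terms of $g_n(Z)$ with respect to the copies. Then

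$$\|u_n\|_{L^2(\pi)}\le1,\qquad\|R_n\|^2_{L^2(\pi\otimes\pi)}\le\frac2{n-1},\qquad\frac{\|E[e^{(n)}\mid Z]\|_2}{\sqrt n}\le2E[e\,u_n(S)].$$

It is enough to prove that $E[e\,u(S)]=0$ for every weak limit point $u$ of $(u_n)$. As in (A.7),

$$u_n(S+\{z\})-u_n(S)-u_n(\{z\})+u_n(\emptyset)=R_n(S,\{z\})-R_n(S+\{z\},\emptyset). \tag{A.20}$$

Define the measure $\mathcal C$ by $\int F\,d\mathcal C=E\sum_{z\in S}F(S-\{z\},z)$. Given the paths, each detection is independently missed with probability at least $q$. Together with the Mecke formula for the clutter [8], this gives

$$\int F\,d\mathcal C\le E\int F(S,z)\Big(\kappa+q^{-1}\sum_iv_i\Big)(z)\,dz\qquad(F\ge0).$$

Hence $\mathcal C$ is absolutely continuous with respect to $\pi\otimes\lambda$. Assumption 3 also implies that $\pi(\emptyset)>0$ and that the density of $\pi$ on singletons is positive wherever $\lambda$ is. Under $\mathcal C$, the arguments of every term of (A.20) thus have distributions that are absolutely continuous with respect to $\pi$ or $\pi\otimes\pi$.

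By Mazur's lemma, convex combinations of tails of a subsequence of $(u_n)$ converge to $u$ in $L^2$. The same combinations of $(R_n)$ tend to zero. Passing to an almost everywhere convergent subsequence in (A.20) gives

$$u(S+\{z\})=u(S)+a(z)\quad\mathcal C\text{-a.e.},\qquad a(z)=u(\{z\})-u(\emptyset).$$

Induction on $|S|$ gives $u(S)=u(\emptyset)+S(a)$ almost surely. Given the paths, $S(a)$ is a square-integrable sum of finitely many independent terms, so each term is square integrable. The argument for the lower bound in (2.4) then shows that $a\in L^2(\lambda)$. Hence $E[e\,u(S)]=0$, and the limit in (4.7) holds for each fixed $k$.

*Uniformity in Time*

Let $\sigma_k^2$ be the linear risk of one copy at time $k$, and let $B_{k,n}$ be the Bayes risk of $n$ copies. The quantity in (4.7) is

$$\gamma_{k,n}=\sigma_k^2-B_{k,n}/n.$$

Revealing the paths and measurements of the first-scan births, together with the first-scan clutter, leaves a shifted copy of the problem with horizon $k-1$. Thus $B_{k,n}\ge B_{k-1,n}$. Dropping the corresponding independent terms from $\operatorname{Var}(Y-Z(a))$ shows that $\sigma_k^2\ge\sigma_{k-1}^2$. By Assumption 1 and (2.3), $\sigma_k^2$ has a finite limit $\sigma_\infty^2$. For every $T$,

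$$\sup_k\gamma_{k,n}\le\max_{k\le T}\gamma_{k,n}+\sigma_\infty^2-\sigma_T^2.$$

Letting first $n\to\infty$ and then $T\to\infty$ proves (4.7). ∎

## Nomenclature

| Symbol | Meaning |
|---|---|
| $X_k$, $Z$ | Target set at time $k$; all measurements up to time $k$ |
| $S_i$, $\ell_i$, $y_i$ | Measurements, lifetime up to $k$, and contribution to $Y$ of component $i$ |
| $\kappa$, $\lambda$, $s$ | Intensities of clutter, of all measurements, and of clutter plus one-point tracks |
| $Y^B$, $Y^{(d)}$, $Y^{\rm SMC}$ | Bayes, degree-$d$, and particle estimates of $Y$ |
| $\sigma^2$ | Mean-square error of the linear filter |
| $n$, $\tau$, $L$ | Density parameter, lifetime bound, and particles per component in each set |
| $\lVert\varphi\rVert$, $\lVert\cdot\rVert_2$ | Supremum norm of $\varphi$; root-mean-square norm |
| $\langle\cdot,\cdot\rangle$ | Integral of a function against a measure or density |
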